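\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sstar}{\mathcal{S}^\star}
\newcommand{\Shat}{\widehat{\mathcal{S}}}
\newcommand{\rstar}{r^\star}
\newcommand{\wstar}{w^\star}
\newcommand{\proj}{\mathrm{P}}
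\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Robust Subspace Recovery with Small-Ball Inliers:\\ NP-Hardness and a Tight Contamination Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of robust subspace recovery (RSR) from i.i.d.\ samples with Gaussian noise of size $\sigma$ and an $\epsilon$-fraction of adversarial outliers. If the clean distribution is isotropic on the subspace and has small-ball constant $t_0$, exhaustive search attains error $O(\sigma/t_0)$ for all $\epsilon\le 0.1$. We show that polynomial-time methods cannot match this unless $\mathrm{NP}=\mathrm{RP}$. Whenever $\epsilon\ge Ct_0^2$, it is NP-hard to reach even constant error at noise level $\sigma=t_0\exp(-c\epsilon/t_0^2)$. All three parameters are independent of the dimension, and the result holds with any polynomial number of samples and with a warm start. Conversely, when $\epsilon\le t_0^2/100$, two convex programs refine a warm start to error $O(\sigma/t_0)$. Efficient refinement therefore breaks down at $\epsilon\asymp t_0^2$, and beyond this point it amplifies the noise exponentially. The reduction uses a tower of probabilistically checkable proofs, each of which certifies random linear measurements of the one before it.
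\end{abstract}

\section{Introduction}

Fitting a low-dimensional subspace is a basic step in the analysis of high-dimensional data, and {\it robust subspace recovery} (RSR) asks for a fit that survives gross errors \cite{LM18}. The random sample consensus (RANSAC) algorithm \cite{FB81} needs very little from the clean data, but its running time is exponential in the dimension of the subspace. Known polynomial-time methods ask for more, either from the outliers or from the inliers. This paper addresses the following question.\vspace{2mm}

\noindent{\it If the inliers are i.i.d., well conditioned and spread out within their subspace, so that few samples determine it stably, can the subspace also be found in polynomial time?}\vspace{2mm}

We work in the model of Chen, Ma and Fattahi \cite{CMF25}.

\begin{assumption}[Contamination]\label{asp:model}
Clean points $z_1,\dots,z_n\sim\cP$ and noise vectors $\xi_1,\dots,\xi_n\sim N(0,\Sigma_\xi)$ are drawn independently in $\RR^d$. An adversary who sees all of them overwrites at most $\lfloor\epsilon n\rfloor$ of the points $z_i+\xi_i$. The result $x_1,\dots,x_n$ is observed. Overwritten points are \emph{outliers} and the others are \emph{inliers}.
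\end{assumption}

\begin{assumption}[Small-ball inliers]\label{asp:sb}
The distribution $\cP$ has mean zero and covariance $\Sigma^\star$. It has a density on the range $\Sstar$ of $\Sigma^\star$, whose dimension is $\rstar$. For some $t_0\in(0,1]$ and every $u\in\RR^d$,
\[
\PP_{z\sim\cP}\left(|\ip{u}{z}|\ge t_0\sqrt{u^\top\Sigma^\star u}\right)\ge \frac34 .
\]
\end{assumption}

The goal is to estimate $\Sstar$ in the distance $\dist(\cS,\cS')=\norm{\proj_{\cS}-\proj_{\cS'}}$. The algorithm RANSAC+ of \cite{CMF25} is stated to do so with near-linear sample size and an error proportional to the noise, in time exponential in $\rstar$. Its authors attribute the exponential cost to the NP-hardness of RSR.

\subsection{Limits of the existing hardness results}\label{sec:limits}

The classical hardness results for RSR \cite{Kha95,HM13} concern arbitrary point sets, with no promise that the inliers satisfy Assumption~\ref{asp:sb}. They therefore leave open whether the statistical problem is hard.

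The promise is difficult to arrange. A standard reduction writes a hidden proof in the normal vector of $\Sstar$, and lets each sample check a few of its coordinates \cite{ABSS97}. Now alter the proof in a handful of places. Most samples do not notice, so most inliers are nearly orthogonal to the direction of the change, and Assumption~\ref{asp:sb} fails. Such localized vectors are a recognized obstacle to hardness over the reals \cite{BGLR25,Bha26}. Samples that involve all coordinates would notice the change. However, they must be almost orthogonal to the hidden proof, which the reduction does not know. Adding Gaussian noise to every coordinate does not help, because it raises the noise level along with $t_0$.

\subsection{Summary of contributions}

We overcome this obstacle and prove that RSR is NP-hard under Assumptions~\ref{asp:model} and~\ref{asp:sb}, for every $\epsilon>0$, with a small-ball constant that does not depend on the dimension. The inliers in our instances are exactly isotropic. For isotropic inliers, a warm start within distance $1/2$ of $\Sstar$, and $\tr(\Sigma_\xi)\le\sigma^2$, the table gives the best factor $A$ in a guarantee of the form $\dist(\Shat,\Sstar)\le A\sigma/t_0$. The lower bound assumes $\mathrm{NP}\neq\mathrm{RP}$.

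\begin{center}
\begin{tabular}{l|cc}
 & $\epsilon\le t_0^2/100$ & $Ct_0^2\le\epsilon\le 0.1$\\ \hline
unlimited time & $O(1)$ & $O(1)$\\
polynomial time & $O(1)$ & at least $\exp(\Omega(\epsilon/t_0^2))$
\end{tabular}
\end{center}

The lower right entry is our main result (Theorem~\ref{thm:main}). The other entries follow from known techniques, and we prove them to show that the threshold is tight up to a constant factor. We also rule out every polynomial-time guarantee of the form $\mathrm{poly}(\rstar,1/t_0)\,\sigma$, which is the form stated for RANSAC+ (Theorem~\ref{thm:poly}).

\subsection{Related works}

\paragraph{Algorithms for RSR}
For data in general position, Hardt and Moitra \cite{HM13} recover $\Sstar$ when the inlier fraction exceeds $\rstar/d$. Lerman and Zhang \cite{LZ26} analyze Tyler's M-estimator at the same boundary. Maunu and Lerman \cite{ML19} study adversarial outliers. Sum-of-squares methods allow arbitrary outliers, but need the regularity of the inliers to have a low-degree certificate \cite{BK21}. Gao et al.\ \cite{GSSV25} give a worst-case algorithm that relaxes both the dimension and the coverage. Our upper bound adapts the covariate filtering of Pensia, Jog and Loh \cite{PJL}.

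\paragraph{Worst-case hardness}
Khachiyan \cite{Kha95} proved NP-hardness for hyperplanes, and \cite{HM13} treats lower dimensions under the Small-Set Expansion hypothesis. Bhattiprolu et al.\ \cite{BGLR25} showed that the sparsest vector in a real subspace is hard to approximate. Bhattiprolu \cite{Bha26} did so for the $\ell_1\to\ell_2$ distortion, under quasipolynomial reductions. These results do not promise a unique solution with a dimension-free margin. Kudria and Luo \cite{KL26} proved hardness of the unique shortest vector and bounded distance decoding problems at every constant gap. Their uniqueness promise is a discrete counterpart of Assumption~\ref{asp:sb}, which must hold quantitatively in every real direction.

\paragraph{Hardness of estimation}
Zhang, Wainwright and Jordan \cite{ZWJ14} derived a computational gap for sparse regression with an ill-conditioned fixed design from $\mathrm{NP}\not\subset\mathrm{P/poly}$. In robust statistics, Hopkins and Li \cite{HL19} gave evidence based on Small-Set Expansion. Many other lower bounds apply to statistical query or low-degree algorithms; see, e.g., \cite{DGKPX26}. Reductions are of particular interest for RSR, since the low-degree method can wrongly predict hardness for this problem \cite{JV26}.

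\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\proj_{\cS}$ for the orthogonal projection onto $\cS$. Direct sums are orthogonal, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants whose values may change between occurrences. For subspaces of equal dimension, $\dist(\cS,\cS')$ is the sine of the largest principal angle.

\section{Main results}

An \emph{$(\epsilon,t_0,\sigma)$-instance} is a sample satisfying Assumptions~\ref{asp:model} and~\ref{asp:sb} with $\Sigma^\star=\proj_{\Sstar}$ and $\tr(\Sigma_\xi)\le\sigma^2$. An \emph{$\alpha$-warm start} is a subspace $\cS_0$ of dimension $\rstar$, fixed before the sample is drawn, with $\dist(\cS_0,\Sstar)\le\alpha$. For $\alpha=1$ it carries no information.

An \emph{efficient estimator} is a randomized algorithm that receives $\epsilon,t_0,\sigma,\rstar$ and $\cS_0$, requests $\mathrm{poly}(d)$ samples with $\mathrm{poly}(d)$ bits of precision, and runs in $\mathrm{poly}(d)$ time. These polynomials may depend arbitrarily on the parameters that are held fixed. It \emph{achieves error $e$} on a class of instances if $\dist(\Shat,\Sstar)\le e$ with probability at least $2/3$ on each of them.

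\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Fix $\epsilon\in(0,1/2)$, $\alpha\in(0,1]$ and $t_0>0$ with $\epsilon\ge Ct_0^2$, and let
\[
\sigma=t_0\exp\left(-c\,\epsilon/t_0^2\right).
\]
Unless $\mathrm{NP}=\mathrm{RP}$, no efficient estimator achieves error $\alpha/3$ on all $(\epsilon,t_0,\sigma)$-instances with $\rstar=d-1$ and an $\alpha$-warm start.
\end{theorem}

In particular, for any fixed $\epsilon>0$, no efficient method guarantees error $\mathrm{poly}(1/t_0)\,\sigma$, or even $\exp(o(t_0^{-2}))\,\sigma$, for all $t_0$. The next theorem also excludes guarantees that lose a polynomial factor in the dimension.

\begin{theorem}\label{thm:poly}
Fix $\epsilon\in(0,1/2)$, $\alpha\in(0,1]$ and an integer $k\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient estimator achieves error $\alpha/3$ on all $(\epsilon,d^{-1/k},d^{-k})$-instances with $\rstar=d-1$ and an $\alpha$-warm start.
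\end{theorem}

For $k\ge3$ and large $d$, these instances satisfy the noise condition of \cite[Theorem 4]{CMF25}, and the error bound $O(t_0^{-3}\sqrt{\rstar}\,\sigma)$ stated there tends to zero. That guarantee, with its explicit dependence on $t_0$, is therefore out of reach in polynomial time.

The last theorem shows that the hardness is purely computational, and that the condition $\epsilon\ge Ct_0^2$ in Theorem~\ref{thm:main} can be improved only in the value of $C$.

\begin{theorem}\label{thm:upper}
Consider an $(\epsilon,t_0,\sigma)$-instance with $1\le\rstar<d$ and $n\ge C\rstar\log(2\rstar)$. Each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] If $\epsilon\le0.1$, an estimator with unlimited running time and no warm start has error at most $20\sigma/t_0$.
\item[(b)] If $\epsilon\le t_0^2/100$ and a $\frac12$-warm start is given, the polynomial-time Algorithm~\ref{alg:refine} has error at most $2000\sigma/t_0$.
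\end{enumerate}
\end{theorem}

\section{Preliminaries}

We use the Paley--Zygmund inequality: if $Z\ge0$ and $\lambda\in(0,1)$, then $\PP(Z\ge\lambda\EE Z)\ge(1-\lambda)^2(\EE Z)^2/\EE Z^2$. The first lemma lets us add lower bounds that each hold with constant probability.

\begin{lemma}\label{lem:pool}
Let $Z_i\ge0$ be finitely many random variables, not necessarily independent. If $a_i\ge0$ and $\PP(Z_i\ge a_i)\ge q$ for all $i$, then $\PP\left(\sum_iZ_i\ge\frac q2\sum_ia_i\right)\ge\frac q2$.
\end{lemma}
\begin{proof}
Let $a=\sum_ia_i$, which we may assume is positive. The variable $Y=\sum_ia_i\mathbf 1\{Z_i\ge a_i\}$ is at most $a$ and at most $\sum_iZ_i$. Hence $qa\le\EE Y\le qa/2+a\,\PP(Y\ge qa/2)$.
\end{proof}

\begin{lemma}[Four-wise independent signs \cite{ABI86}]\label{lem:signs}
In $\mathrm{poly}(N)$ time one can list a multiset $\cG_N\subset\{\pm1\}^N$ such that a uniform $g\in\cG_N$ has unbiased, four-wise independent coordinates. Consequently, for all $y\in\RR^N$,
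\[
\EE\ip gy^2=\norm y^2,\qquad \EE\ip gy^4\le3\norm y^4,\qquad \PP\left(|\ip gy|\ge\tfrac12\norm y\right)\ge\tfrac3{16}.
\]
\end{lemma}

\begin{lemma}[Valiant and Vazirani \cite{VV86}]\label{lem:vv}
Suppose that a randomized polynomial-time algorithm, given any Boolean formula with exactly one satisfying assignment, finds it with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

A \emph{label cover instance} consists of a regular graph on a vertex set $\cV$ and maps $\pi_{e,u}:[R]\to[R']$, one for each edge $e$ and endpoint $u$. A labeling $\ell:\cV\to[R]$ satisfies $e=(u,u')$ if $\pi_{e,u}(\ell(u))=\pi_{e,u'}(\ell(u'))$.

\begin{lemma}[Smooth label cover \cite{Kho02,GRSW16}; see Theorem 2.1 in \cite{BRS17}]\label{lem:lc}
For every $\zeta>0$ there is an integer $D\ge1$ such that, for every $\gamma>0$, a polynomial-time reduction maps Boolean circuits $\psi$ to label cover instances with the following properties.
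\begin{enumerate}
\item[(i)] From a satisfying assignment of $\psi$, one can compute in polynomial time a labeling that satisfies all edges.
\item[(ii)] If $\psi$ is unsatisfiable, every labeling satisfies less than a $\zeta$-fraction of the edges.
\item[(iii)] Every map $\pi_{e,u}$ is at most $D$-to-one.
\item[(iv)] For every vertex $u$ and labels $a\ne a'$, at most a $\gamma$-fraction of the edges $e$ at $u$ have $\pi_{e,u}(a)=\pi_{e,u}(a')$.
\end{enumerate}
\end{lemma}

The cited statement asserts only the existence of the labeling in (i). Its efficient computation is a standard feature of the construction. The PCP theorem converts satisfying assignments into proofs in polynomial time (see, e.g., the proof in \cite{Din07}), and each label lists constantly many bits of that proof.

\section{Proposed Reduction}

Throughout this section, $\phi$ is a formula with a unique satisfying assignment $\wstar$, and $i$ is the index of one of its variables. ``Polynomial'' refers to the size of $\phi$. We construct samples whose subspace reveals the bit $\wstar_i$.

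We first explain the idea. Let $x$ be a vector that is easy to compute from $\wstar$. To detect localized changes in $x$, we want the equation $\ip gx=s$ for a random sign vector $g$, but we do not know $s$. We therefore introduce new unknowns. For each $g$ and each candidate $s$, they hold a proof of the claim ``$\phi$ has a solution for which $\ip gx=s$.'' Since $\wstar$ is unique, exactly one claim is true for each $g$. The intended solution is zero on all the others. A change in $x$, however localized, moves weight to false claims for a constant fraction of the vectors $g$, and a random linear test detects this.

The new unknowns have localized changes of their own, so we repeat the construction on them, at half the scale. After $L$ rounds, the unprotected part of the solution has norm at most $2^{-L}$, and we can afford to cover it with Gaussian noise. Each round produces outliers at some rate $p$ and detects changes at scale $\sqrt p$. Thus $\epsilon\approx Lp$ and $t_0\approx\sqrt p$, while the noise is $2^{-\Omega(L)}$.

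The following definition records what the construction must deliver.

\begin{definition}\label{def:system}
A \emph{$(\tau,\delta,\eta)$-system} for $(\phi,i)$ consists of an orthogonal projection $\Pi$ on $\RR^r$ and a random system of linear equations $(A,b)$ in $r$ unknowns. The projection can be computed, and the equations can be sampled, in polynomial time from $(\phi,i)$. Moreover, there is a vector $\theta\in\RR^r$ such that:
\begin{enumerate}
\item[(S1)] the first coordinate of $\theta$ is $2\wstar_i-1$, $\norm\theta^2\le4/3$, and $\norm{\Pi\theta}\le\delta$;
\item[(S2)] $\PP(A\theta=b)\ge1-\eta$;
\item[(S3)] $\EE\norm{Ay-\lambda b}^2\le\norm y^2+\lambda^2$ for all $y\in\RR^r$ and $\lambda\in\RR$;
\item[(S4)] $\PP(\norm{Ay}\ge\tau\norm y)\ge0.99$ for every $y$ with $\norm{\Pi y}\le\norm y/2$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:sample} turns such a system into RSR samples. Steps 1--3 below build the system, and Step 4 analyzes the samples.

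\begin{algorithm}[ht]
\caption{Generating one sample}\label{alg:sample}
\begin{algorithmic}[1]
\Require A $(\tau,\delta,\eta)$-system and $\alpha\in(0,1]$.
\State Set $d=r+1$ and $\kappa=1.2/\alpha$. Extend $\Pi$ to $\RR^d$ by zero on the last coordinate.
\State Draw $(A,b)$ and set $B=[\,A,\ -b/\kappa\,]$.
\State Independently draw $G_1\sim N(0,I)$ and $G_2\sim N(0,\Gamma)$, where $\Gamma=\tau^2(\Pi+\delta I_d)$.
\State\Return $X=\frac12B^\top G_1+G_2$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Reduction}

\subsubsection{Step 1: A linear test detects false claims}

Fix $p\in(0,1)$. Apply Lemma~\ref{lem:lc} to a circuit $\psi$ with $\zeta=p^2/16$ and $\gamma=p^2/(16D^4)$. Let $\cW_\psi$ be the space of tuples $\mu=(m,(\mu_u)_{u\in\cV})$, with $m\in\RR$ and $\mu_u\in\RR^R$, such that
\begin{equation}\label{eq:W}
\sum_{a}\mu_u(a)=m,\qquad \sum_{a:\,\pi_{e,u}(a)=j}\mu_u(a)=\sum_{a:\,\pi_{e,u'}(a)=j}\mu_{u'}(a)
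\end{equation}
for all vertices $u$, edges $e=(u,u')$ and $j\in[R']$. We call $m=m(\mu)$ the \emph{mass} of $\mu$, and use the norm $\norm\mu^2=m^2+|\cV|^{-1}\sum_u\norm{\mu_u}^2$. A satisfying assignment $w$ gives a vector $\mu_\psi(w)\in\cW_\psi$, in which $\mu_u$ is the indicator of the label of $u$. This vector has mass $1$ and squared norm $2$.

To define the test, draw a uniform vertex $u$ and a set $\cI\subseteq[R]$ that contains each label independently with probability $p$. Set
\[
T\mu=\frac1p\Big(\sum_{a\in\cI}\mu_u(a),\ \big(\mu_u(a)\mathbf 1\{a\in\cI\}\big)_{a\in[R]}\Big).
\]

\begin{proposition}\label{prop:test}
The random linear map $T$ has the following properties.
\begin{enumerate}
\item[(i)] If $w$ satisfies $\psi$, then $T\mu_\psi(w)=0$ with probability $1-p$.
\item[(ii)] $\EE\norm{T\mu}^2\le(2/p)\norm\mu^2$ for all $\mu\in\cW_\psi$.
\item[(iii)] If $\psi$ is unsatisfiable, then $\PP(\norm{T\mu}\ge|m(\mu)|/4)\ge1/144$ for all $\mu\in\cW_\psi$.
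\end{enumerate}
\end{proposition}

The edge constraints in \eqref{eq:W} and the decoding with two thresholds below follow \cite{GRSW16,BRS17}.

\begin{proof}
For (i), the test vanishes exactly when $\cI$ misses the label of $u$. For (ii), the conditional expectation of $\norm{T\mu}^2$ given $u$ is $m^2+\frac{2-p}{p}\norm{\mu_u}^2$.

For (iii), we may assume $m=1$ by scaling. Let $H_u=\sum_a\min\{\mu_u(a)^2,p^2\}$. Call $u$ \emph{peaked} if $H_u\le p/8$ and $\max_a|\mu_u(a)|\ge p$.

We first show that the test succeeds at a vertex $u$ that is not peaked. Suppose $H_u>p/8$. The variable $Y=p^{-2}\sum_{a\in\cI}\min\{\mu_u(a)^2,p^2\}$ is a sum of independent terms in $[0,1]$. Its mean $\lambda=H_u/p$ exceeds $1/8$, and $\EE Y^2\le\lambda^2+\lambda$. By Paley--Zygmund, $\norm{T\mu}^2\ge Y\ge1/16$ with probability at least $\lambda/(4+4\lambda)\ge1/36$. Suppose instead that $H_u\le p/8$ and all $|\mu_u(a)|<p$. Then $\sum_{a\in\cI}\mu_u(a)$ has mean $p$ and variance at most $pH_u\le p^2/8$. By Chebyshev's inequality, $\norm{T\mu}\ge1/2$ with probability at least $1/2$.

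It remains to show that at least a quarter of the vertices are not peaked. Assume otherwise. For peaked $u$, define
\[
\Lambda_u=\{a:|\mu_u(a)|\ge p/4\},\qquad \Lambda'_u=\{a:|\mu_u(a)|\ge p/(4D)\}.
\]
The bound on $H_u$ gives $|\Lambda_u|\le2/p$ and $|\Lambda_u'|\le2D^2/p$. By Lemma~\ref{lem:lc}(iv), the fraction of edges $e$ at $u$ for which $\pi_{e,u}$ is not injective on $\Lambda'_u$ is at most $\gamma|\Lambda_u'|^2/2\le1/8$. Since the graph is regular, a fraction at least $1-\frac24-\frac28=\frac14$ of the edges have two peaked endpoints and are injective in this sense at both.

Let $e=(u,u')$ be such an edge. Choose $a$ with $|\mu_u(a)|\ge p$, and let $j=\pi_{e,u}(a)$. The other preimages of $j$ lie outside $\Lambda_u'$ and contribute at most $p/4$ in total. So both sides of the edge constraint in \eqref{eq:W} have absolute value at least $3p/4$. At $u'$, the labels outside $\Lambda'_{u'}$ contribute at most $p/4$, and at most one other label maps to $j$. That label must exist and have an entry of absolute value at least $p/2$, so it belongs to $\Lambda_{u'}$.

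Now give each peaked vertex an independent uniform label from $\Lambda_u$. The expected fraction of satisfied edges is at least $\frac14(p/2)^2=\zeta$. This contradicts Lemma~\ref{lem:lc}(ii).
\end{proof}

\subsubsection{Step 2: One layer of proofs protects every direction}

An \emph{encoding} is a pair $(\cE,x)$ with the following properties. The subspace $\cE\subseteq\RR^N$ is constructed in polynomial time from $(\phi,i)$. A deterministic algorithm computes $x(w)\in\RR^N$ from $(\phi,i,w)$, in time polynomial in the size of $\phi$ and the requested number of bits. Finally, $x(\wstar)\in\cE$ and $\norm{x(\wstar)}\le1$. We set $x(w)=0$ if $w$ does not satisfy $\phi$.

\begin{proposition}\label{prop:layer}
Fix $p\in(0,1)$. For every encoding $(\cE,x)$, there are an encoding $(\cE',x')$, a known unit vector $f$, and a random linear map $M$ on $\cE\oplus\cE'$ that can be sampled in polynomial time, such that:
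\begin{enumerate}
\item[(i)] $M(x(\wstar),x'(\wstar))=f$ with probability at least $1-p$;
\item[(ii)] $\EE\norm{M(y,y')}^2\le(C/p)(\norm y^2+\norm{y'}^2)$ for all $(y,y')$;
\item[(iii)] $\PP(\norm{M(y,y')}\ge c\norm y)\ge c$ whenever $\norm{y'}\le4\norm y$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The claims.} Let $Q=576$. For $g\in\cG_N$, let $s(g,w)$ be the integer obtained by computing $Q\ip g{x(w)}$ to within $1/2$ with a fixed algorithm and rounding. Write $h_g=\ip g{x(\wstar)}$ and $s_g=s(g,\wstar)$, so that $|s_g-Qh_g|\le1$. For each integer $s$ with $|s|\le QN+1$, we can build in polynomial time a circuit
\[
\psi_{g,s}(w)=\phi(w)\wedge[\,s(g,w)=s\,].
\]
Because $\wstar$ is unique, $\psi_{g,s}$ is satisfiable if and only if $s=s_g$.

\emph{The new encoding.} An element of $\cE'$ consists of a number $\rho_g$ for each $g$ and a vector $\mu_{g,s}\in\cW_{\psi_{g,s}}$ for each pair $(g,s)$. Its squared norm is
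\[
\EE_g\Big[\rho_g^2+\sum_s\norm{\mu_{g,s}}^2\Big].
\]
After rescaling coordinates, $\cE'$ is a subspace of a standard Euclidean space of polynomial dimension. Put $\omega_s=1+(s/Q)^2$, and note that $\sum_s1/\omega_s\le1+\pi Q$. Define $x'(\wstar)$ by
\[
\rho_g=\frac{Qh_g-s_g}{9},\qquad \mu_{g,s_g}=\frac{\omega_{s_g}}9\,\mu_{\psi_{g,s_g}}(\wstar),\qquad \mu_{g,s}=0\quad(s\neq s_g).
\]
By Lemma~\ref{lem:lc}(i), this vector is computable from $\wstar$ in polynomial time. We have $\omega_{s_g}\le3+2h_g^2$, so Lemma~\ref{lem:signs} gives $\EE_g\,\omega_{s_g}^2\le33$. Hence $\norm{x'(\wstar)}^2\le(1+2\cdot33)/81<1$, and $(\cE',x')$ is an encoding.

\emph{The equations.} Draw $g\in\cG_N$ uniformly. For each $s$, draw a test $T_s$ for $\psi_{g,s}$. For $y\in\cE$ and $y'=(\rho,\mu)\in\cE'$, write $m_s=m(\mu_{g,s})$, and let $M(y,y')=(R_1,R_2,(T_s\mu_{g,s})_s)$, where
\[
R_1=\ip gy-\frac{9\rho_g}{Q}-9\sum_s\frac{s\,m_s}{Q\,\omega_s},\qquad R_2=9\sum_s\frac{m_s}{\omega_s}.
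\]
Let $f=(0,1,0)$. Neither $\cE'$ nor $M$ requires knowledge of $\wstar$.

At $(x(\wstar),x'(\wstar))$, we always have $R_1=0$ and $R_2=1$. Only the test $T_{s_g}$ has a nonzero input, so (i) follows from Proposition~\ref{prop:test}(i).

For (ii), both $(s/Q)^2/\omega_s^2$ and $1/\omega_s^2$ are at most $1/\omega_s$. By Cauchy--Schwarz, $R_1^2+R_2^2\le C(\ip gy^2+\rho_g^2+\sum_sm_s^2)$. Taking expectations and using Proposition~\ref{prop:test}(ii) gives the claim.

For (iii), Lemma~\ref{lem:signs} and Markov's inequality show that
\[
|\ip gy|\ge\tfrac12\norm y,\qquad |h_g|\le4,\qquad |\rho_g|\le4\norm{y'}\le16\norm y
\]
hold together with probability at least $\frac3{16}-\frac1{16}-\frac1{16}=\frac1{16}$. Fix such a $g$, and consider the identity
\begin{equation}\label{eq:identity}
\ip gy-\frac{9\rho_g}{Q}=R_1+\frac{s_g}{Q}R_2+9\sum_{s\ne s_g}\frac{s-s_g}{Q\,\omega_s}\,m_s .
\end{equation}
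The sum on the right involves only false claims. The left side has absolute value at least $\norm y/4$, by the choice of $Q$. Since $|s_g/Q|\le5$, we have $((s-s_g)/Q)^2\le50\,\omega_s$. The squares of the coefficients on the right therefore sum to at most a universal constant. By Cauchy--Schwarz,
\[
R_1^2+R_2^2+\sum_{s\ne s_g}m_s^2\ge c\norm y^2 .
\]
Proposition~\ref{prop:test}(iii) applies to each $s\neq s_g$. By Lemma~\ref{lem:pool}, with conditional probability at least $1/288$ we have $\sum_{s}\norm{T_s\mu_{g,s}}^2\ge c\sum_{s\ne s_g}m_s^2$. This proves (iii).
\end{proof}

\subsubsection{Step 3: Stacking layers makes the unprotected part exponentially small}

\begin{proposition}\label{prop:tower}
There is a universal constant $c_1\in(0,1/2)$ such that, for every fixed integer $L\ge1$ and $\eta\in(0,1)$, each pair $(\phi,i)$ has a $(c_1\sqrt{\eta/L},\,2^{-L},\,\eta)$-system.
\end{proposition}

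\begin{proof}
Start from $\cE_0=\RR$ and $x_0(\wstar)=2\wstar_i-1$. Apply Proposition~\ref{prop:layer} $L$ times, with $p$ chosen below. This gives encodings $(\cE_j,x_j)$ for $j\le L$, and maps $M_j$ and vectors $f_j$ for $j<L$. Each application increases sizes and running times polynomially. Since $L$ is fixed, the whole construction takes polynomial time.

Identify $\cE_0\oplus\dots\oplus\cE_L$ with $\RR^r$ by choosing an orthonormal basis of each summand. Let $\Pi$ project onto $\cE_L$, and let $\theta=(2^{-j}x_j(\wstar))_{j=0}^L$. Then (S1) holds. For $y=(y_0,\dots,y_L)$, consider the equations
\begin{equation}\label{eq:tower}
M_j(y_j,2y_{j+1})=2^{-j}f_j,\qquad j=0,\dots,L-1,
\end{equation}
which we write as $A_0y=b_0$. The vector $\theta$ satisfies them with probability at least $1-Lp$. We also have $\norm{b_0}^2\le4/3$ and $\EE\norm{A_0y}^2\le(C/p)\norm y^2$. The constant does not depend on $L$, because each $y_j$ occurs in at most two blocks.

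Suppose $\norm{y_L}\le\norm y/2$. Call $j<L$ \emph{active} if $\norm{y_{j+1}}\le2\norm{y_j}$. An inactive $j<L$ has $\norm{y_j}^2<\norm{y_{j+1}}^2/4$, so these indices carry at most a quarter of $\norm y^2$. It follows that
\[
\sum_{j\text{ active}}\norm{y_j}^2\ge\tfrac12\norm y^2 .
\]
Proposition~\ref{prop:layer}(iii) applies to every active block of \eqref{eq:tower}. Lemma~\ref{lem:pool} then gives $\PP(\norm{A_0y}\ge c\norm y)\ge c$, again with constants independent of $L$.

Stack $K$ independent copies of $(A_0,b_0)$, where the universal constant $K$ raises this probability to $0.99$. Then multiply all equations by $c\sqrt p$, with $c$ small enough for (S3) to hold. The choice $p=\eta/(KL)$ gives (S2), and (S4) holds with $\tau=c_1\sqrt{\eta/L}$.
\end{proof}

\subsubsection{Step 4: The samples obey the contamination model}

\begin{proposition}\label{prop:samples}
Let $\epsilon\in(0,1/2)$. Run Algorithm~\ref{alg:sample} on a $(\tau,\delta,\eta)$-system with $\tau\le1/2$, $\delta\le2^{-8}$ and $\eta=\epsilon/100$. Let $\Sstar=(\theta,\kappa)^\perp$.
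\begin{enumerate}
\item[(i)] For every $n$, a sequence of $n$ independent outputs can be coupled with an $(\epsilon,\tau/20,2\tau\sqrt\delta)$-instance with subspace $\Sstar$, so that the two agree with probability at least $0.99$.
\item[(ii)] The hyperplane $\cS_0=\RR^r\times\{0\}$ is an $\alpha$-warm start. If $\dist(\Shat,\Sstar)\le\alpha/3$, then the sign of the $(1,d)$ entry of $\proj_{\Shat}$ determines $\wstar_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v=(\theta,\kappa)/\norm{(\theta,\kappa)}$. Since $\kappa\ge1$, we have $\norm{\Pi v}\le\delta$.

\emph{The noise.} Write $G_2=G_2'+\xi$, where $\xi=\ip v{G_2}\,\Gamma v/(v^\top\Gamma v)$. The vectors $G_2'$ and $\xi$ are jointly Gaussian and uncorrelated, hence independent. The covariance $\Sigma_\xi$ of $\xi$ has rank one, and
\[
\tr(\Sigma_\xi)=\frac{\norm{\Gamma v}^2}{v^\top\Gamma v}\le\frac{(2\tau^2\delta)^2}{\tau^2\delta}=4\tau^2\delta .
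\]
The vector $G_2'$ lies in $\Sstar$. Its covariance $\Gamma-\Sigma_\xi$ has rank $d-1$, so it has a density on $\Sstar$.

\emph{The clean part.} Let $\cF$ be the event $A\theta=b$, on which $Bv=0$. Let $\cP_0$ be the law of $\frac12B^\top G_1+G_2'$ conditioned on $\cF$. It has mean zero and a density on $\Sstar$. By (S2) and (S3), its covariance $\Sigma_0$ satisfies
\[
\norm{\Sigma_0}\le\frac1{4(1-\eta)}+\tau^2(1+\delta)<1 .
\]

Fix a unit vector $u=(y,\lambda)\in\Sstar$, and let $z\sim\cP_0$. Given $B$, the variable $\ip uz$ is a centered Gaussian with variance $\frac14\norm{Bu}^2+u^\top(\Gamma-\Sigma_\xi)u$. Put $\bar y=y-\lambda\theta/\kappa$. On $\cF$ we have $Bu=A\bar y$. Also $\norm{\bar y}\ge1$, because $(\bar y,0)$ differs from $u$ by a multiple of $v$. There are two cases.
\begin{itemize}
\item If $\norm{\Pi\bar y}\le\norm{\bar y}/2$, then by (S4) the variance is at least $\tau^2/4$ with probability at least $0.99-\eta\ge0.98$, conditioned on $\cF$.
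\item Otherwise, $\norm{\Pi u}\ge\frac12-\delta$. The variance is then always at least $\tau^2\big((\frac12-\delta)^2-4\delta\big)\ge\tau^2/5$.
\end{itemize}
A centered Gaussian with variance at least $\tau^2/5$ has absolute value at least $\tau/20$ with probability at least $0.9$. Hence $\PP(|\ip uz|\ge\tau/20)\ge0.88$.

\emph{Isotropy.} Define
\[
\cP=(1-\eta)\,\cP_0+\eta\,N\big(0,\ \eta^{-1}(\proj_{\Sstar}-(1-\eta)\Sigma_0)\big).
\]
This distribution has mean zero, covariance $\proj_{\Sstar}$ and a density on $\Sstar$. Since $0.88(1-\eta)>3/4$, it satisfies Assumption~\ref{asp:sb} with $t_0=\tau/20$.

\emph{The adversary.} The law of $X$ and the convolution $\cP*N(0,\Sigma_\xi)$ both dominate the measure $(1-\eta)\,\cP_0*N(0,\Sigma_\xi)$. They can therefore be coupled to differ with probability at most $\eta$. Apply this coupling independently to the $n$ points. By Markov's inequality, at most $\lfloor\epsilon n\rfloor$ pairs differ with probability at least $1-\eta/\epsilon=0.99$. In that case the adversary overwrites those points with their partners. Otherwise it does nothing. This proves (i).

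For (ii), we have $\dist(\cS_0,\Sstar)\le\norm\theta/\kappa\le\alpha$. The $(1,d)$ entry of $\proj_{\Sstar}=I-vv^\top$ equals $-(2\wstar_i-1)\kappa/(\norm\theta^2+\kappa^2)$. Its absolute value is at least $3/(7\kappa)>\alpha/3$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\eta=\epsilon/100$, $\tau=20t_0$ and $L=\lfloor c_1^2\eta/\tau^2\rfloor$. If the constant $C$ in the theorem is large enough, then $L\ge8$ and $\tau\le1/2$. Property (S4) is preserved when $\tau$ decreases, so Proposition~\ref{prop:tower} provides a $(\tau,2^{-L},\eta)$-system. By Proposition~\ref{prop:samples}, its samples simulate an instance with small-ball constant $t_0$ and noise level
\[
40\,t_0\,2^{-L/2}\le t_0\exp(-c\epsilon/t_0^2),
\]
where $c$ is a small enough constant and $C$ is large enough.

Suppose an efficient estimator achieves error $\alpha/3$. Run it on these samples and $\cS_0$. It reveals $\wstar_i$ with probability at least $2/3-0.01$. Finite precision changes this probability negligibly. Indeed, $\Gamma\succeq\tau^2\delta I$, so carrying out the construction with polynomially many bits alters the law of the rounded samples by an exponentially small amount in total variation.

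Repeating the experiment and taking a majority for each $i$ finds $\wstar$ with high probability in polynomial time. Lemma~\ref{lem:vv} gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
We can now afford polynomial losses, so we repeat Steps 2 and 3 with exact integer values in place of rounded ones. Set $\eta=\epsilon/100$ and $L=12k^2+1$.

Give $\cW_\psi$ the unnormalized norm $(m^2+\sum_u\norm{\mu_u}^2)^{1/2}$. This norm is larger, so Proposition~\ref{prop:test} still holds. Start from the same $x_0$. Given $x_j(\wstar)\in\{0,\pm1\}^{N_j}$, define $s(g,w)=\ip g{x_j(w)}$ for $g\in\cG_{N_j}$, and define $\psi_{g,s}$ as before for $|s|\le N_j$. Let $\cE_{j+1}=\bigoplus_{g,s}\cW_{\psi_{g,s}}$. The vector $x_{j+1}(\wstar)$ equals $\mu_{\psi_{g,s_g}}(\wstar)$ in each block $(g,s_g)$ and is zero elsewhere, so its entries lie in $\{0,1\}$. Define $M_j$ as before, but with
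\[
R_1=\ip gy-\sum_ss\,m_s,\qquad R_2=\sum_sm_s .
\]
Let $N$ be a sufficiently large integer, polynomial in the size of $\phi$, with $N\ge N_0+\dots+N_L$.

Property (i) of Proposition~\ref{prop:layer} is unchanged, and (ii) holds with $CN^3/p$ in place of $C/p$. Identity \eqref{eq:identity} becomes
\[
\ip gy=R_1+s_gR_2+\sum_{s\ne s_g}(s-s_g)m_s ,
\]
and the squared coefficients on the right sum to at most $CN^3$. Lemma~\ref{lem:signs}, Proposition~\ref{prop:test}(iii) and Lemma~\ref{lem:pool} give $\PP(\norm{M_j(y,y')}\ge cN^{-3/2}\norm y)\ge c$, now for every $y'$.

Take $\theta=(N^{-j}x_j(\wstar))_{j=0}^L$ and the equations $M_j(y_j,Ny_{j+1})=N^{-j}f_j$. Since $\norm{x_j(\wstar)}\le\sqrt N$, property (S1) holds with $\delta=N^{1-L}$. We have $\EE\norm{A_0y}^2\le(CN^5/p)\norm y^2$. If $\norm{y_L}\le\norm y/2$, then Lemma~\ref{lem:pool} gives $\norm{A_0y}\ge cN^{-3/2}\norm y$ with probability at least $c$. Stack $K$ copies as in Step 3, take $p=\eta/(KL)$, and multiply by $c\sqrt p\,N^{-5/2}$. For large $N$, this is an $(N^{-5},N^{1-L},\eta)$-system.

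Finally, append unused coordinates to the last block, with $\theta$ equal to zero on them, until $d=N^{6k}$. Properties (S1)--(S4) still hold, because the argument for (S4) used only $\sum_{j<L}\norm{y_j}^2\ge\frac34\norm y^2$. Proposition~\ref{prop:samples} gives instances with small-ball constant $N^{-5}/20\ge d^{-1/k}$ and noise level at most $N^{(1-L)/2}=d^{-k}$. We conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Matching Upper Bounds}

In this section we prove Theorem~\ref{thm:upper}. The estimator for part (a) is a subspace version of least median of squares \cite{Rou84}. For part (b), we write $\Sstar$ as the graph of a linear map on $\cS_0$. We then filter the covariates and minimize absolute deviations, as in \cite{PJL}. Both convex programs in Algorithm~\ref{alg:refine} can be solved to any polynomial number of bits in polynomial time. We describe the analysis for exact solutions.

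\begin{algorithm}[ht]
\caption{Refining a warm start}\label{alg:refine}
\begin{algorithmic}[1]
\Require Samples $x_1,\dots,x_n$, and orthonormal bases $U_0$ of $\cS_0$ and $V_0$ of $\cS_0^\perp$.
\State Set $a_i=U_0^\top x_i$ and $b_i=V_0^\top x_i$.
\State Find $q\in[0,1]^n$ with $\sum_iq_i\ge0.9n$ and $\sum_iq_ia_ia_i^\top\preceq4nI$. If there is none, return $\cS_0$.
\State Find a matrix $\widehat\Theta$ that minimizes $\sum_iq_i\norm{b_i-\Theta a_i}$ over $\Theta$.
\State\Return the column space $\Shat$ of $U_0+V_0\widehat\Theta$.
\end{algorithmic}
\end{algorithm}

Both parts use a standard consequence of Assumption~\ref{asp:sb}. Slabs in $\Sstar$ have VC dimension $O(\rstar)$. By uniform convergence, when $n\ge C\rstar$ we have, with probability at least $0.99$,
\begin{equation}\label{eq:vc}
\big|\{i\in[n]:|\ip u{z_i}|\ge t_0\norm{\proj_{\Sstar}u}\}\big|\ge0.7n\qquad\text{for all }u\in\RR^d .
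\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Among subspaces of dimension $\rstar$, let $\Shat$ minimize the $\lceil0.8n\rceil$-th smallest distance to the sample points. By the Markov and Hoeffding inequalities, with probability at least $0.99$, at least $0.95n$ indices have $\norm{\xi_i}\le10\sigma$. The objective value of $\Sstar$, and hence that of $\Shat$, is then at most $10\sigma$. So at least $(0.8-0.1-0.05)n=0.65n$ clean points lie within $20\sigma$ of $\Shat$.

Choose a unit vector $u\perp\Shat$ with $\norm{\proj_{\Sstar}u}=\dist(\Shat,\Sstar)$. One of these clean points also belongs to the set in \eqref{eq:vc}. For that point, $t_0\dist(\Shat,\Sstar)\le|\ip u{z_i}|\le20\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
We may assume $\sigma\le t_0/2000$, since otherwise the claim is trivial. Before corruption, $\EE a_ia_i^\top\preceq2I$, so $\PP(\norm{a_i}^2>200\rstar)\le0.01$. We apply Hoeffding's inequality and the matrix Chernoff bound \cite[Theorem 1.1]{Tro12} to the uncorrupted sample. With probability at least $0.98$, at least $0.95n$ indices have $\norm{a_i}^2\le200\rstar$, and the sum of $a_ia_i^\top$ over them is at most $4nI$. The indicator of the inliers among these indices is then a feasible $q$. By Markov's inequality, $\sum_i\norm{\xi_i}\le50\sigma n$ with probability at least $0.98$. Assume these events and \eqref{eq:vc}, and fix any feasible $q$.

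The warm start gives $\norm{\proj_{\Sstar}U_0y}\ge\frac{\sqrt3}2\norm y$ for all $y\in\RR^{\rstar}$. The inliers in the set \eqref{eq:vc} for $u=U_0y$ have total weight at least $(0.7-0.1-\epsilon)n\ge n/2$. Therefore
\[
\sum_{\text{inliers}}q_i|\ip y{a_i}|\ge\Big(\tfrac{\sqrt3}4t_0-50\sigma\Big)n\norm y\ge0.4\,t_0n\norm y .
\]
For a matrix $\Delta$, substitute $y=\Delta^\top g$ with $g$ standard Gaussian, and take expectations. We have $\EE|\ip g{\Delta a}|=\sqrt{2/\pi}\norm{\Delta a}$. By concavity of the square root, $\EE\norm{\Delta^\top g}\ge\sqrt{2/\pi}\norm\Delta_F$. Hence
\begin{equation}\label{eq:in}
\sum_{\text{inliers}}q_i\norm{\Delta a_i}\ge0.4\,t_0n\norm\Delta_F .
\end{equation}
On the other hand, Cauchy--Schwarz and the constraint on $q$ give
\begin{equation}\label{eq:out}
\sum_{\text{outliers}}q_i\norm{\Delta a_i}\le\sqrt{\epsilon n}\,\sqrt{4n}\,\norm\Delta_F\le0.2\,t_0n\norm\Delta_F .
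\end{equation}

The subspace $\Sstar$ is the column space of $U_0+V_0\Theta^\star$ for some $\Theta^\star$ with $\norm{\Theta^\star}\le1$. Every inlier thus has $\norm{b_i-\Theta^\star a_i}\le2\norm{\xi_i}$. Let $\Delta=\widehat\Theta-\Theta^\star$. The optimality of $\widehat\Theta$ and the triangle inequality yield
\[
\sum_{\text{inliers}}q_i\norm{\Delta a_i}\le4\sum_i\norm{\xi_i}+\sum_{\text{outliers}}q_i\norm{\Delta a_i}.
\]
With \eqref{eq:in} and \eqref{eq:out}, this gives $\norm\Delta_F\le1000\sigma/t_0$. Every unit vector of $\Shat$ is within $\norm\Delta$ of $\Sstar$, which completes the proof.
\end{proof}

\section{Conclusions}

Independent, isotropic, small-ball inliers make RSR statistically easy, but they do not make it tractable. Unless $\mathrm{NP}=\mathrm{RP}$, once the outlier fraction exceeds a constant multiple of $t_0^2$, every efficient estimator amplifies the noise by $\exp(\Omega(\epsilon/t_0^2))$. For refining a warm start, this threshold is tight up to a constant factor.

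Three questions remain. Our instances need positive noise, and we do not know whether hardness persists as $\sigma\to0$ with $t_0$ fixed. Our results do not settle the regime $\epsilon\ll t_0^2$ without a warm start. Finally, we exclude polynomial time, but we do not show that time $e^{\Omega(\rstar)}$ is necessary.

\end{document}
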